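\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\T}{\mathbf T}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{An elementary proof that properly weighted samples converge to the target distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malefaki and Iliopoulos (2005) turned a properly weighted sample into a jump process and deduced its convergence to the target distribution from the limit theorem for semi--Markov processes. We give a direct proof, based on expanding a square and on Fatou's lemma. It needs no renewal theorem, regeneration or coupling. The original statement lacks an aperiodicity condition. The one used here is necessary as well as sufficient, and it is automatic for independent samples. For independent samples whose weights have a hazard rate bounded below, we also give a short proof of their theorem on exact sampling and exponential convergence, with the best possible exponent.
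\end{abstract}

\section{Introduction}

Importance sampling replaces draws from a target distribution $\pi$ by draws $X_0,X_1,\ldots$ from another distribution $g$, and compensates with positive weights $\xi_0,\xi_1,\ldots$ whose conditional means are proportional to $w(X_n)$, where $w=\dd\pi/\dd g$. Its usual justification is the convergence of $\sum\xi_ih(X_i)/\sum\xi_i$ to $\E_\pi(h)$.

Malefaki and Iliopoulos (2005), hereafter MI, studied the process $Y$ that stays at $X_n$ for $\xi_n$ units of time. Their central result (MI, Proposition 2.1) is that $\Pp(Y_t\in A)\to\pi(A)$ when the draws form a Harris ergodic Markov chain. Their one result labelled as a theorem (MI, Theorem 4.1) concerns independent draws whose weights have a hazard rate bounded below. In that case $Y$ is exactly $\pi$--distributed after a finite random time, and the convergence is exponentially fast.

MI obtain the first result by quoting the limit theorem for semi--Markov processes, which contains all of the difficulty. For Harris chains that theorem was proved by Shurenkov (1984) with analytic methods. The probabilistic proofs (Athreya et al., 1978; Alsmeyer, 1994, 1997) construct regeneration epochs and then use either the classical renewal theorem or a coupling. Small sets and regeneration also underlie recent work on rates, such as Andral et al.\ (2022) for integer weights and Chan et al.\ (2026). For the second result, MI combine rejection sampling, an equilibrium theorem of McDonald (1977), an induction over the moments of the weights and a generating function estimate.

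The purpose of this note is to prove both results from first principles. For the first, a quadratic estimate shows that at large times the probability of interest hardly changes when one conditions on the first jump. Aperiodicity then forces its upper limits along shifted sequences of times to be constant, and Fatou's lemma bounds the constant. The argument exploits the positivity of the weights and the finiteness of $g$; it does not replace the Markov renewal theorems above in their wider settings. For the second result, we observe that the sojourn accepted by MI ends at a time which is exactly exponential (or geometric), so no moment estimates are required.

Several ideas are borrowed. Following a sequence of times that realises an extreme limit goes back to Erd\H{o}s et al.\ (1949). Deducing convergence from the finite total dissipation of a convex functional is the principle of the relative entropy method for the renewal equation (Michel et al., 2005; Gwiazda and Wiedemann, 2016); see Foguel (1963) for a Hilbert space relative. Lemma \ref{window} is the familiar cycle identity of Palm theory (cf.\ Asmussen, 2003), and the congruence in Definition \ref{aperiodic} is Shurenkov's. Extracting an exponential clock from a hazard rate is a standard coupling device (Lindvall, 1986; Bouguet, 2013), and the exponent in Theorem \ref{exact} is the one such couplings give.

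Section 2 proves the convergence theorem. Section 3 checks its hypothesis for common schemes and shows that the conclusion fails whenever the hypothesis does. Thus MI's Proposition 2.1, which is false as printed in the 2005 version, is obtained in every case in which it holds. Section 4 treats exact sampling under MI's own assumptions. The proofs of Proposition \ref{necessary} and Theorem \ref{exact} are in the Appendix.

\section{Convergence of the jump process of a properly weighted sequence}

Let $X=(X_n)_{n\geqslant0}$ be a homogeneous Harris ergodic Markov chain on a measurable space $(\mathcal X,\mathcal B(\mathcal X))$, with invariant probability $g$. We write $\Pp_x$ when $X_0=x$ and $\Pp_g$ when $X_0\sim g$. Harris ergodicity means that the law of $X_n$ tends to $g$ in total variation from every initial law. We use only that
\begin{equation}\label{ergodic}
\Pp(X_n\in B)\to g(B)\quad\mbox{for every $B\in\mathcal B(\mathcal X)$ and every initial law.}
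\end{equation}
Given $X$, the weights $\xi_n\in(0,\infty)$ are independent, and the law of $\xi_n$ is a fixed function of $X_n$. They are proper, that is, $\E\{\xi_n|X_n=x\}=\kappa w(x)$ for some $\kappa>0$. Hence
\begin{equation}\label{proper}
\E_g\{\xi_0\one_A(X_0)\}=\kappa\pi(A),\qquad \E_g\{\xi_0\}=\kappa.
\end{equation}

\begin{definition}{\rm [MI]}
Put $S_n=\xi_0+\cdots+\xi_{n-1}$, with $S_0=0$. The associated jump process is given by $Y_t=X_n$ for $S_n\leqslant t<S_{n+1}$.
\end{definition}

This defines $Y_t$ for all $t\geqslant0$. Indeed, stationarity gives $\Pp_g(\xi_n\to0)\leqslant\Pp_g(\xi_0\leqslant\delta)$ for every $\delta>0$. So $S_n\to\infty$ almost surely under $\Pp_g$, and by \eqref{ergodic} under any initial law.

\begin{definition}\label{aperiodic}
The weighting is called aperiodic if, for every $d>0$ and every measurable $\gamma:\mathcal X\to\R$, the congruence
\begin{equation}\label{congruence}
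\xi_0\equiv\gamma(X_1)-\gamma(X_0)\pmod d\qquad\Pp_g\mbox{--a.s.}
\end{equation}
implies that $\xi_0\in d\Z$, $\Pp_g$--a.s.
\end{definition}

The implication then also holds for $d=0$, as one sees by using $d=1$ and $d=\sqrt2$. Note that the definition admits lattice weights.

To treat continuous and discrete time together, let $\T$ be $\R$ or $\Z$, where the latter is allowed only if $\xi_0\in\Z$, $\Pp_g$--a.s. Let $\nu$ be Lebesgue or counting measure accordingly, and let $\int_a^b$ denote integration over $[a,b)$. For a bounded measurable function $f$, put
\[
F_t=f(X_n,\xi_n,t-S_n)\quad\mbox{for }S_n\leqslant t<S_{n+1},\qquad F_t=0\quad\mbox{for }t<0.
\]
If $F'$ is built in the same way from $(X_{n+1},\xi_{n+1})_{n\geqslant0}$, then
\begin{equation}\label{firstjump}
F_t=F_t\one\{t<\xi_0\}+F'_{t-\xi_0}.
\end{equation}

\begin{lemma}\label{window}
For every $t\geqslant0$ in $\T$,
\[
\E_g\int_0^{\xi_0}F_{t+s}\,\nu(\dd s)=\E_g\int_0^{\xi_0}F_s\,\nu(\dd s).
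\]
\end{lemma}

\begin{proof}
Cutting $[0,t+\xi_0)$ at $t$ or at $\xi_0$ gives
\[
\int_0^tF\,\dd\nu+\int_t^{t+\xi_0}F\,\dd\nu=\int_0^{\xi_0}F\,\dd\nu+\int_0^tF'\,\dd\nu.
\]
Under $\Pp_g$ the first and last terms have the same mean.
\end{proof}

\begin{theorem}\label{main}
If the weighting is aperiodic, then for every initial law
\[
\lim_{t\to\infty}\Pp(Y_t\in A)=\pi(A),\qquad A\in\mathcal B(\mathcal X).
\]
\end{theorem}

\begin{proof}
After rescaling time, the smallest closed subgroup of $\R$ that contains $\xi_0$ with $\Pp_g$--probability one is $\R$ or $\Z$. Take this as $\T$. Fix $A$ and $\delta\in(0,1)$, and for $t\geqslant0$ let
\[
F_t=\begin{cases}
\one_A(Y_t),&\T=\Z,\\
\one_A(Y_t)\min\{1,\ \delta^{-1}\min_n|t-S_n|\},&\T=\R.
\end{cases}
\]
Every path of $F$ is $\delta^{-1}$--Lipschitz on $\T$, takes values in $[0,1]$ and vanishes for $t<0$. The same is therefore true of $t\mapsto u(x,t):=\E_x\{F_t\}$.

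\medskip\noindent
{\it Step 1: expanding a square.} Put $a_t=u(X_0,t)$ and $b_t=u(X_1,t-\xi_0)$. By \eqref{firstjump} and the Markov property, $0\leqslant\E_g\{a_t-b_t|X_0\}\leqslant\Pp_g(\xi_0>t|X_0)$. Since $(a-b)^2=b^2-a^2+2a(a-b)$,
\[
\E_g\{(a_t-b_t)^2\}\leqslant\E_g\{b_t^2\}-\E_g\{a_t^2\}+2\Pp_g(\xi_0>t).
\]
For every $T>0$ we have $\int_0^Tb_t^2\,\nu(\dd t)\leqslant\int_0^Tu(X_1,t)^2\,\nu(\dd t)$, and the right side has the same mean as $\int_0^Ta_t^2\,\nu(\dd t)$. Integrating over $[0,T)$ and letting $T\to\infty$ thus gives
\[
\E_g\int_0^\infty(a_t-b_t)^2\,\nu(\dd t)\leqslant2\kappa.
\]
A square integrable Lipschitz function tends to zero, so $a_t-b_t\to0$, $\Pp_g$--a.s. By stationarity the same holds at every jump. Adding up $n$ such differences, we find that $\Pp_g$--a.s.
\begin{equation}\label{transport}
S_n\in\T\quad\mbox{and}\quad\lim_{t\to\infty}\{u(X_0,t+S_n)-u(X_n,t)\}=0\quad\mbox{for all }n.
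\end{equation}
Hence \eqref{transport} holds $\Pp_x$--a.s.\ for $g$--almost every $x$. Fix such an $x$.

\medskip\noindent
{\it Step 2: the upper limits are constant.} Choose $t_k\to\infty$ in $\T$ such that $u(x,t_k)$ tends to $\ell:=\liminf_{t\to\infty}u(x,t)$. For $y\in\mathcal X$ define the Lipschitz function
\[
H_y(s)=\limsup_{k\to\infty}u(y,t_k+s),\qquad s\in\T.
\]
By \eqref{transport}, almost surely under both $\Pp_x$ and $\Pp_g$,
\begin{equation}\label{translate}
H_{X_n}=H_{X_0}(\,\cdot+S_n)\quad\mbox{for all }n.
\end{equation}
Let $B$ be the set of $y$ for which $H_y$ is a translate $H_x(\,\cdot+\gamma(y))$ of $H_x$. The shift $\gamma(y)$ is unique modulo the closed group $\Gamma\subseteq\T$ of periods of $H_x$.\footnote{Both $B$ and $\gamma$ are measurable. The map $y\mapsto H_y$ is measurable into $C(\T)$ with the topology of locally uniform convergence. The continuous injection $s\mapsto H_x(\,\cdot+s)$ of $\T/\Gamma$ into $C(\T)$ sends closed sets to $\sigma$--compact sets, so its range and its inverse are Borel. Take $\gamma$ in a fundamental interval of $\Gamma$, and $\gamma=0$ off $B$.}

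Under $\Pp_x$, \eqref{translate} says that $X_n\in B$ for all $n$, so $g(B)=1$ by \eqref{ergodic}. Under $\Pp_g$, \eqref{translate} with $n=1$ then says that $\xi_0\equiv\gamma(X_1)-\gamma(X_0)$ modulo $\Gamma$. As $\Gamma$ is either $\R$ or $d\Z$ with $d\geqslant0$, aperiodicity gives $\xi_0\in\Gamma$, $\Pp_g$--a.s. Thus $\Gamma=\T$, so $H_x$ is the constant $H_x(0)=\ell$, and $H_y\equiv\ell$ for all $y\in B$.

\medskip\noindent
{\it Step 3: Fatou's lemma.} By \eqref{proper}, Lemma \ref{window} and \eqref{firstjump},
\begin{align*}
\kappa\pi(A)-2\delta&\leqslant\E_g\int_0^{\xi_0}F_s\,\nu(\dd s)=\E_g\int_0^{\xi_0}F_{t_k+s}\,\nu(\dd s)\\
&\leqslant\E_g\big[\xi_0\one\{\xi_0>t_k\}\big]+\E_g\int_0^{\xi_0}u(X_1,t_k+s-\xi_0)\,\nu(\dd s).
\end{align*}
As $k\to\infty$, the first term of the last line vanishes. The integrand of the second is at most $1$ and has upper limit $\ell$, by Step 2. Fatou's lemma yields $\kappa\pi(A)-2\delta\leqslant\kappa\ell$.

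Now $u(x,t)\leqslant\Pp_x(Y_t\in A)$, and $Y_t=Y_{\lfloor t\rfloor}$ holds $\Pp_x$--a.s.\ if $\T=\Z$. Letting $\delta\to0$ along a sequence, we get $\liminf_t\Pp_x(Y_t\in A)\geqslant\pi(A)$ for all $x$ in a set $C$ with $g(C)=1$. For any initial law, the Markov property at the $n$th jump and Fatou's lemma give
\[
\liminf_{t\to\infty}\Pp(Y_t\in A)\geqslant\pi(A)\,\Pp(X_n\in C),
\]
and the right side tends to $\pi(A)$ by \eqref{ergodic}. The same bound for the complement of $A$ completes the proof.
\end{proof}

\begin{corollary}
If the $X_n$ are independent draws from $g$, then $\Pp(Y_t\in A)\to\pi(A)$ for every proper weighting and every $A\in\mathcal B(\mathcal X)$.
\end{corollary}

\begin{proof}
Under \eqref{congruence}, the variables $\xi_0+\gamma(X_0)$ and $\gamma(X_1)$ are independent and congruent. Hence $\gamma$ is $g$--a.e.\ constant modulo $d$, and $\xi_0\in d\Z$ a.s.
\end{proof}

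\section{Examples}

\subsection{Exponential and geometric weights}

Suppose that the conditional law of the weight has no atoms, as with exponential weights. Given $(X_0,X_1)$, the congruence \eqref{congruence} confines $\xi_0$ to a countable set. It therefore cannot hold, and the weighting is aperiodic.

Suppose next that the weights are integers and that $\Pp(\xi_0=1|X_0=x)>0$ for all $x$. This covers the geometric weights of the Metropolis--Hastings algorithm. Assume \eqref{congruence}, and choose $\theta>0$ so that $e^{i\theta s}$ has least period $d$. Then $\gamma(X_1)-\gamma(X_0)\equiv1$ a.s., so $\E_x\{e^{i\theta\gamma(X_n)}\}=e^{i\theta n}e^{i\theta\gamma(x)}$ for $g$--almost every $x$. This sequence converges by \eqref{ergodic}. Hence $1\in d\Z$, and the weighting is again aperiodic.

\subsection{Periodic weightings}

Aperiodicity of the chain $X$ does not imply that of the weighting.

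\begin{example}{\rm
On $\{1,2,3\}$, let $X$ move from $1$ to $1$ or $2$ with equal probabilities, from $2$ to $3$, and from $3$ to $1$. This chain is Harris ergodic with $g=(\frac12,\frac14,\frac14)$. Give the three states the weights $2,1,1$. These equal $\kappa w$ for $\kappa=\frac32$ and $\pi=(\frac23,\frac16,\frac16)$, so all the hypotheses of MI's Proposition 2.1 hold. However, if $X_0=1$, state $3$ is entered only at odd times. Thus $\Pp_1(Y_t=3)=0$ for every even $t$, whereas $\pi(\{3\})=\frac16$.
}\end{example}

In fact, the hypothesis of Theorem \ref{main} cannot be weakened at all.

\begin{proposition}\label{necessary}
If $\Pp_x(Y_t\in A)\to\pi(A)$ for all $x$ and $A$, then the weighting is aperiodic.
\end{proposition}

\section{Exactly stationary weighted samples}

Let the $X_n$ now be independent draws from $g$. Suppose that, given $X_n=x$, the weight has density $p(v|x)$ with respect to $\nu$, and write $\overline P(v|x)=\Pp(\xi_n\geqslant v|X_n=x)$. The hazard rate assumption of MI is that, for some $\varepsilon>0$,
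\begin{equation}\label{hazard}
p(v|x)\geqslant\varepsilon\overline P(v|x)\quad\mbox{for all $x$ and all positive $v\in\T$.}
\end{equation}
Put $q=e^{-\varepsilon}$ if $\T=\R$ and $q=1-\varepsilon$ if $\T=\Z$. The following is MI's Theorem 4.1, with an explicit bound.

\begin{theorem}\label{exact}
Under \eqref{hazard} there is an almost surely finite time $\tau$, defined on an enlarged probability space, such that for all $t\geqslant0$ in $\T$ and all $A\in\mathcal B(\mathcal X)$:
\begin{enumerate}
\item[\rm(a)] $Y_{\tau+t}\sim\pi$, and $\Pp(Y_t\in A,\ \tau\leqslant t)=\pi(A)\,\Pp(\tau\leqslant t)$;
\item[\rm(b)] $|\Pp(Y_t\in A)-\pi(A)|\leqslant\Pp(\tau>t)\leqslant q^t$.
\end{enumerate}
\end{theorem}

The time $\tau$ is due to MI. By \eqref{marked} below, it is the start of the first accepted sojourn when each pair $(x,v)$ is accepted with probability $\varepsilon\overline P(v|x)/p(v|x)$. Only its analysis is different here.

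\begin{example}{\rm
The base $q$ cannot be lowered in general. Let $\mathcal X=\{0,1\}$ and $g(\{1\})=\alpha\in(0,1)$. Take exponential or geometric weights with hazard rate $\varepsilon$ at $1$ and $\lambda>\varepsilon$ at $0$. Then $Y$ is a two--state Markov process started from $g\neq\pi$. With $r=(1-\alpha)\varepsilon+\alpha\lambda$, its distance from $\pi$ is a positive multiple of $e^{-rt}$ or $(1-r)^t$, respectively, and $r\to\varepsilon$ as $\alpha\to0$.
}\end{example}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{necessary}]
Take $\T=\R$ and assume \eqref{congruence}. Choose $\theta>0$ so that $e^{i\theta s}$ has least period $d$, and put $\varphi=e^{i\theta\gamma}$. Let $F_t=e^{-i\theta(t-S_n)}$ for $S_n\leqslant t<S_{n+1}$. By \eqref{congruence}, $F_t=e^{-i\theta t}\varphi(Y_t)/\varphi(X_0)$, $\Pp_g$--a.s., so Lemma \ref{window} reads
\[
\E_g\int_0^{\xi_0}e^{-i\theta s}\,\frac{\varphi(Y_{t+s})}{\varphi(X_0)}\,\dd s=e^{i\theta t}\,\frac{1-\E_g\{e^{-i\theta\xi_0}\}}{i\theta}.
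\]
By hypothesis, the conditional mean of $\varphi(Y_{t+s})$ given $(X_0,\xi_0,X_1)$ tends to $\E_\pi(\varphi)$ as $t\to\infty$. The left side therefore converges, by dominated convergence. The right side converges only if $\E_g\{e^{-i\theta\xi_0}\}=1$, that is, only if $\xi_0\in d\Z$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Let $E$ be exponential, or geometric on $\{1,2,\ldots\}$, with $\Pp(E>v)=q^v$. Its density is $\varepsilon\Pp(E\geqslant v)$. By \eqref{hazard}, the ratio $\overline P(v|x)/\Pp(E\geqslant v)$ is nonincreasing in $v$ and starts from $1$. It is thus the conditional tail $\Pp(\eta\geqslant v|x)$ of a variable $\eta\in(0,\infty]$. (If $q=0$, all weights equal $1$ and we take $\eta=\infty$.) We may therefore write
\[
\xi_n=\min\{\eta_n,E_n\},
\]
where the pairs $(X_n,\eta_n)$ are iid and the $E_n$ are iid copies of $E$, independent of these pairs. Call $n$ marked if $E_n\leqslant\eta_n$. Then
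\begin{equation}\label{marked}
\Pp(X_n\in\dd x,\ \xi_n\in\dd v,\ n\mbox{ is marked})=\varepsilon\,g(\dd x)\overline P(v|x)\,\nu(\dd v),
\end{equation}
which has total mass $\varepsilon\kappa>0$. Let $N$ be the first marked index and put $\tau=S_N$.

(a) The sequence $(X_{N+n},\xi_{N+n})_{n\geqslant0}$ is independent of $\tau$. Its first pair has law $\kappa^{-1}g(\dd x)\overline P(v|x)\nu(\dd v)$, and it is followed by independent pairs with the original law. For bounded measurable $\psi$, Fubini's theorem gives
\[
\iint\psi(x,v)\overline P(v|x)\,\nu(\dd v)\,g(\dd x)=\E_g\int_0^{\xi_0}\psi(X_0,\xi_0-s)\,\nu(\dd s).
\]
Shortening the first weight by $s$ turns $Y_t$ into $Y_{t+s}$. Hence, by Lemma \ref{window} and \eqref{proper},
\[
\Pp(Y_{\tau+t}\in A)=\frac1\kappa\,\E_g\int_0^{\xi_0}\one_A(Y_{t+s})\,\nu(\dd s)=\frac1\kappa\,\E_g\{\xi_0\one_A(X_0)\}=\pi(A).
\]
Since $(Y_{\tau+t})_{t\geqslant0}$ is independent of $\tau$, conditioning on $\tau$ gives the second assertion.

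(b) By (a), $\Pp(Y_t\in A)-\pi(A)=\E[\{\one_A(Y_t)-\pi(A)\}\one\{\tau>t\}]$, which gives the first inequality. For the second, condition on the $\eta$'s and take the $n$ for which
\[
\sigma:=\eta_0+\cdots+\eta_{n-1}\leqslant t<\sigma+\eta_n.
\]
Then $S_{N+1}>t$ exactly when $E_j>\eta_j$ for all $j<n$ and $E_n>t-\sigma$. This event has probability $q^\sigma q^{t-\sigma}=q^t$, and $\tau<S_{N+1}$.
\end{proof}

\section*{References}

\begin{small}
\begin{description}
\item Alsmeyer G. 1994. On the Markov renewal theorem. Stochastic Processes and their Applications 50: 37--56. Corrected version, University of M\"unster, 1998.
\item Alsmeyer G. 1997. The Markov renewal theorem and related results. Markov Processes and Related Fields 3: 103--127.
\item Andral C., Douc R., Marival H. and Robert C.P. 2022. The importance Markov chain. arXiv:2207.08271.
\item Asmussen S. 2003. Applied Probability and Queues, 2nd edition. Springer, New York.
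\item Athreya K.B., McDonald D. and Ney P. 1978. Limit theorems for semi--Markov processes and renewal theory for Markov chains. The Annals of Probability 6: 788--797.
\item Bouguet F. 2013. Quantitative speeds of convergence for exposure to food contaminants. arXiv:1310.3948.
\item Chan Y.J., Heydenreich M. and Jansen S. 2026. Markov renewal theory for transfer operators and point processes on the line. arXiv:2605.21638.
\item Erd\H{o}s P., Feller W. and Pollard H. 1949. A property of power series with positive coefficients. Bulletin of the American Mathematical Society 55: 201--204.
\item Foguel S.R. 1963. Powers of a contraction in Hilbert space. Pacific Journal of Mathematics 13: 551--562.
\item Gwiazda P. and Wiedemann E. 2016. Generalized entropy method for the renewal equation with measure data. arXiv:1604.07657.
\item Lindvall T. 1986. On coupling of renewal processes with use of failure rates. Stochastic Processes and their Applications 22: 1--15.
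\item Malefaki S. and Iliopoulos G. 2005. On convergence of importance sampling and other properly weighted samples to the target distribution. arXiv:math/0505045.
\item McDonald D.R. 1977. Equilibrium measures for semi--Markov processes. The Annals of Probability 5: 818--822.
\item Michel P., Mischler S. and Perthame B. 2005. General relative entropy inequality: an illustration on growth models. Journal de Math\'ematiques Pures et Appliqu\'ees 84: 1235--1260.
\item Shurenkov V.M. 1984. On the theory of Markov renewal. Teoriya Veroyatnostei i ee Primeneniya 29: 248--263. English translation in Theory of Probability and its Applications 29: 247--265.
\end{description}
\end{small}

\end{document}
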